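\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}

\title{Universal Dimension Reduction for Lognormal\\ Equilibrium Models via Active Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

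\begin{document}
\maketitle

\begin{abstract}
We prove that every linear equilibrium model with lognormal stiffnesses has an active subspace. This class contains finite element models of elasticity and Darcy flow, as well as resistor networks. If each log-stiffness has variance at most $\sigma^2$, then $\exp(O_\sigma(\log^2(1/\varepsilon)))$ linear combinations of the inputs determine any given linear output up to a mean square error $\varepsilon$, relative to the energy scale of the model. The bound is independent of the geometry, the mesh, the loads, the mean coefficient and the correlations. In particular, it requires no decay of the Karhunen--Lo\`eve spectrum. We show that the exponent $2$ is optimal, already for resistor networks and for any choice of subspace. We also give a multifidelity estimator of the subspace, for which a low-fidelity model need only bound the mean strain energy from above up to a constant factor. As a consequence, a surrogate of any such model can be built from a number of linear solves that is quasi-polynomial in $1/\varepsilon$ and independent of the input dimension.
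\end{abstract}

\noindent\textbf{AMS subject classifications.} 41A30, 41A46, 41A63, 60H35, 65D15, 65N30

\section{Introduction}

Simulations of structures and porous media often take a spatially varying material property as their input. The number of uncertain parameters is then the number of mesh elements. Experience shows that a scalar output of such a simulation is usually governed by a few linear combinations of these parameters, which the \emph{active subspace} method extracts from gradient evaluations \cite{CDW,ZCPM}. For instance, Lam, Zahm, Marzouk and Willcox \cite{LZMW} report that about five directions describe the displacement of an elastic wrench with 2197 lognormal Young's moduli. In this paper, we ask whether low-dimensional structure \emph{has} to be present in models of this kind. We show that it does, and we determine how many directions are needed in the worst case.

Existing analyses of the method take this structure as a hypothesis. The sample size bounds for the single-fidelity and multifidelity estimators \cite{HIS,LZMW} are useful when the intrinsic dimension of the active subspace matrix is small. The complexity analysis of the multilevel method \cite{NRT} assumes an algebraic rate of subspace approximation. Dimensional analysis provides exact ridge structure for some physical laws \cite{CRI}, but it removes only as many variables as there are base units.

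Rigorous results for partial differential equations derive low dimensionality from assumptions on the input field. Dimension truncation estimates \cite{Charrier} and sparse Hermite approximations \cite{HS,BCDM} require summability of an expansion of the log-coefficient, and the resulting bounds are not uniform over covariances. At the other extreme, stochastic homogenization controls fluctuations for stationary, weakly dependent coefficients \cite{GO}. The closest earlier result is due to Rossignol \cite{Rossignol}: on any graph with independent, uniformly elliptic resistances, the effective resistance is concentrated on low-order interactions. Also related are the junta theorems for product measures \cite{Friedgut,DFKO,Austin}, from which we borrow the idea of combining a low-degree truncation with hypercontractivity. These results concern independent inputs. To our knowledge, no bound on the dimension of an active subspace was known that holds for all covariances of a lognormal coefficient.

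In this paper, the only assumption on the Gaussian log-coefficient is a bound $\sigma^2$ on its pointwise variance. We prove that the error of the $r$-dimensional active subspace is at most
\[
 C\sigma^2\Big(\frac1r+\exp\big(-c\sqrt{\log r}/\sigma\big)\Big),
\]
where $C$ and $c$ are absolute constants. Neither term can be removed, and the worst-case error for fixed $\sigma$ is $\exp(-(\log r)^{1/2+o(1)})$. The upper bound comes from the fact that the strain field is close to a polynomial of low degree, uniformly over all models. The energy is therefore unlikely to concentrate on elements where its mean is small, and this confines the gradient to a neighborhood of a fixed subspace. The same argument yields a multifidelity estimator which does not need accurate low-fidelity gradients.

Section~\ref{sec:as} recalls the active subspace method and defines the class of models. Section~\ref{sec:mf} introduces the estimator and relates it to the approximation error. The main results are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:conclusions} concludes, and the longer proofs are gathered in Appendix~\ref{sec:proofs}.

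\section{Active subspaces of equilibrium models}\label{sec:as}

Let $X\sim\mathcal N(0,I_d)$ and let $f:\R^d\to\R$ have a square integrable gradient. The active subspace matrix (AS matrix) is $H=\E[\nabla f(X)\nabla f(X)^T]$. We denote its eigenvalues by $\lambda_1\ge\lambda_2\ge\dots$ and its intrinsic dimension by $\delta_H=\trace(H)/\|H\|$. For $U_r\in\R^{d\times r}$ with orthonormal columns, the Gaussian Poincar\'e inequality gives \cite{ZCPM}
\begin{equation}\label{eq:poincare}
 \Err(U_r):=\E\big[(f(X)-\E[f(X)\,|\,U_r^TX])^2\big]\ \le\ \Res(U_r):=\trace(H)-\trace(U_r^THU_r).
\end{equation}
The minimum of $\Res$ is $\sum_{i>r}\lambda_i$, and it is attained by the active subspace. When $r\ge d$ we take $U_r=I_d$.

\begin{definition}[Equilibrium model]\label{def:model}
An equilibrium model with parameter $\sigma>0$ is a function
\[
 f(x)=\ell^TK(x)^{-1}b,\qquad K(x)=\sum_{j=1}^J e^{v_j^Tx}K_j,
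\]
where the element matrices $K_j$ are symmetric positive semi-definite, their sum is positive definite, $b$ and $\ell$ are nonzero vectors, and $\|v_j\|\le\sigma$ for all $j$. Its \emph{energy scale} is
\[
 N(x)=\big(b^TK(x)^{-1}b\big)^{1/2}\big(\ell^TK(x)^{-1}\ell\big)^{1/2}.
\]
The model is \emph{normalized} if $\E[N(X)^2]=1$. It is a \emph{resistor network} if each quadratic form $u^TK_ju$ is a multiple of $(u_i-u_{i'})^2$ or of $u_i^2$.
\end{definition}

Any Gaussian vector of log-stiffnesses with covariance $\Sigma$ and $\max_j\Sigma_{jj}\le\sigma^2$ is covered. One takes for $v_j^T$ the rows of $\Sigma^{1/2}$ and absorbs the means into the $K_j$. Normalization is a rescaling of $b$, and we assume it unless otherwise stated. We always have $|f|\le N$. For the compliance ($\ell=b$) we have $f=N$, so that all errors below are relative to $\E[f(X)^2]$.

Let $u=K^{-1}b$ and $p=K^{-1}\ell$ be the state and the adjoint state. We write $K_j=D_j^TD_j$ and define the strains $s=(s_j)_j$ and $t=(t_j)_j$ by
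\[
 s_j(x)=e^{v_j^Tx/2}D_ju(x),\qquad t_j(x)=e^{v_j^Tx/2}D_jp(x).
\]
Then $f=s^Tt$ and $N=\|s\|\,\|t\|$. Differentiating $K^{-1}$ gives
\begin{equation}\label{eq:grad}
 \nabla f=-\sum_j(s_j^Tt_j)\,v_j .
\end{equation}
Hence $\|\nabla f\|\le\sigma N$ and $\trace(H)\le\sigma^2$. Applying \eqref{eq:grad} to $\|s\|^2$ and $\|t\|^2$ shows that $\log N$ is $\sigma$-Lipschitz. By Gaussian concentration, $\E[N^q]\le\exp(q\,\E[\log N]+q^2\sigma^2/2)$ for all $q\in\R$. The case $q=2$ and Jensen's inequality give $-\sigma^2\le\E[\log N]\le0$, and therefore
\begin{equation}\label{eq:moments}
 \E[N^4]\le e^{8\sigma^2},\qquad \E[N^{-6}]^{1/3}\le e^{8\sigma^2}.
\end{equation}

\section{Multifidelity dimension reduction from strain energies}\label{sec:mf}

We first define an estimator of the subspace based on element energies (Sec.~\ref{sub:estimator}). We then bound the error of any subspace constructed in this way (Sec.~\ref{sub:approx}).

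\subsection{Multifidelity energy estimator}\label{sub:estimator}

We define the energy of element $j$ and its mean by
\[
 w_j=\tfrac12\big(\|s_j\|^2\|t\|^2+\|s\|^2\|t_j\|^2\big),\qquad \nu_j=\E[w_j(X)].
\]
Evaluating $w(x)$ takes one state solve and one adjoint solve, as does evaluating $\nabla f(x)$. We have
\begin{equation}\label{eq:w}
 \sum_jw_j=N^2,\qquad |s_j^Tt_j|\le w_j/N ,
\end{equation}
so $\nu$ is a probability vector. For nonnegative weights $\omega\in\R^J$, we set
\[
 S(\omega)=\sum_j\omega_jv_jv_j^T,\qquad |\omega|=\sum_j\omega_j,\qquad \theta(\omega)=\sum_{j:\ \nu_j>\omega_j}\nu_j .
\]
The eigenvectors of $S(\omega)$ define the Karhunen--Lo\`eve expansion of the log-stiffness in the inner product weighted by $\omega$. The number $\theta(\omega)$ is the share of the mean energy located in elements where $\omega$ underestimates it.

Suppose that a low-fidelity model provides a probability vector $\mu$ on the elements. For example, one can compute mean energies on a coarse mesh and distribute them over the fine elements in proportion to their areas.

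\begin{definition}[Multifidelity energy estimator]\label{def:mf}
Let $\kappa\ge0$ be a safety factor and let $X_1,\dots,X_{m_1}$ be independent copies of $X$. We define
\[
 \widehat S_{MF}=S(\widehat\omega),\qquad \widehat\omega=\kappa\mu+\frac8{m_1}\sum_{i=1}^{m_1}w(X_i),
\]
where the second term is omitted if $m_1=0$. The columns of $\widehat U_r$ are $r$ leading orthonormal eigenvectors of $\widehat S_{MF}$.
\end{definition}

\begin{remark}[Rank of $\widehat S_{MF}$]
The matrix $\widehat S_{MF}$ is positive semi-definite and is not intended to approximate $H$. A high-fidelity sample contributes a matrix of rank one to the Monte Carlo estimator of $H$, whereas it can contribute a matrix of full rank to $\widehat S_{MF}$. This is why $m_1$ can be much smaller than $r$.
\end{remark}

\subsection{Relationship to function approximation}\label{sub:approx}

The energies are squared norms: $w_j=\|\psi_j\|^2$ with $\psi_j=2^{-1/2}(s_j\otimes t,\ s\otimes t_j)$. Let $\psi=(\psi_j)_j$, let $\psi^{(i)}$ be the component of degree $i$ in its Hermite expansion, and define
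\[
 a_i=\E[\|\psi^{(i)}(X)\|^2],\qquad A_k=\sum_{i<k}25^ia_i,\qquad \bar a_k=\sum_{i\ge k}a_i .
\]
Note that $\sum_ia_i=1$. We use Nelson's hypercontractive inequality \cite[Chap.~5]{Janson}: for any polynomial $\phi$ and any $q\ge2$,
\begin{equation}\label{eq:nelson}
 \E[\|\phi(X)\|^q]^{2/q}\le\sum_i(q-1)^i\,\E[\|\phi^{(i)}(X)\|^2].
\end{equation}
It holds for vector-valued $\phi$ because the Ornstein--Uhlenbeck semigroup has a positive kernel.

\begin{proposition}\label{prop:key}
Let $\omega\ge0$ be fixed and let $U_r$ contain $r$ leading eigenvectors of $S(\omega)$. Then, for every integer $k\ge1$,
\begin{equation}\label{eq:key}
 \Res(U_r)\le\sigma^2\Big(32\,e^{8\sigma^2}A_k\frac{|\omega|}{r}+8\,\bar a_k+2\,\theta(\omega)\Big).
\end{equation}
\end{proposition}

\begin{proof}
Elements with $\nu_j=0$ do not contribute to \eqref{eq:grad}, and we leave them out of the sums. Write $\psi_j=\phi_j+\chi_j$, where $\phi_j$ collects the Hermite components of degree less than $k$. Let $G(x)$ be the set of $j$ such that $\nu_j\le\omega_j$ and $\|\chi_j(x)\|\le\|\phi_j(x)\|$. We split \eqref{eq:grad} as $\nabla f=g_1+g_2$, where $g_1$ contains the terms with $j\in G$.

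If $j\notin G$, then either $\nu_j>\omega_j$ or $w_j\le4\|\chi_j\|^2$. By \eqref{eq:w},
\[
 \E[\|g_2\|^2]\le\sigma^2\,\E\Big[N^{-2}\Big(\sum_{j\notin G}w_j\Big)^2\Big]\le\sigma^2\,\E\Big[\sum_{j\notin G}w_j\Big]\le\sigma^2\big(\theta(\omega)+4\bar a_k\big).
\]
If $j\in G$, then $w_j\le4\|\phi_j\|^2$. Let $Q=I_d-U_rU_r^T$. A unit vector $z$ in the range of $Q$ satisfies $z^TS(\omega)z\le\trace(S(\omega))/r\le\sigma^2|\omega|/r$. The Cauchy--Schwarz inequality gives
\[
 (z^Tg_1)^2\le z^TS(\omega)z\sum_{j\in G}\frac{(s_j^Tt_j)^2}{\omega_j}\le\frac{16\sigma^2|\omega|}{r}\sum_j\frac{\|\phi_j\|^4}{N^2\nu_j},
\]
and the same bound holds for $\|Qg_1\|^2$. Put $a_{ji}=\E[\|\psi_j^{(i)}\|^2]$, so that $\sum_ia_{ji}=\nu_j$ and $\sum_ja_{ji}=a_i$. By H\"older's inequality, \eqref{eq:moments}, \eqref{eq:nelson} with $q=6$, and Cauchy--Schwarz,
\[
 \E[N^{-2}\|\phi_j\|^4]\le e^{8\sigma^2}\Big(\sum_{i<k}5^ia_{ji}\Big)^2\le e^{8\sigma^2}\nu_j\sum_{i<k}25^ia_{ji}.
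\]
Thus $\E[\|Qg_1\|^2]\le16\sigma^2e^{8\sigma^2}A_k|\omega|/r$. The result follows from $\Res(U_r)\le2\E[\|Qg_1\|^2]+2\E[\|g_2\|^2]$.
\end{proof}

The proof uses only the \emph{largest} discarded eigenvalue of $S(\omega)$, and not the sum of the discarded eigenvalues. That eigenvalue is at most $\sigma^2|\omega|/r$ for every covariance, including white noise. It remains to control $A_k$ and $\bar a_k$, and the equilibrium equation turns out to do so in terms of $\sigma$ alone.

\section{A non-asymptotic analysis of the spectrum and of the estimator}\label{sec:main}

This section contains our main results. They are expressed in terms of the function
\[
 \Phi(y)=C_0\Big(\frac1y+\exp\Big(-\frac{\sqrt{\log y}}{96\,\sigma}\Big)\Big),\qquad y\ge1,\qquad C_0=6000 .
\]
We have not tried to optimize the numerical constants. For $0<\varepsilon\le1$, we have $\Phi(y)\le\varepsilon$ whenever
\[
 y\ge r(\varepsilon):=\Big\lceil\max\Big\{\frac{2C_0}{\varepsilon}\,;\ \exp\Big(96^2\sigma^2\log^2\frac{2C_0}{\varepsilon}\Big)\Big\}\Big\rceil .
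\]

\begin{proposition}[Universal spectral decay]\label{prop:main}
For every normalized equilibrium model with parameter $\sigma$ and every $r\ge1$,
\begin{equation}\label{eq:main}
 \min_{U_r}\Err(U_r)\ \le\ \sum_{i>r}\lambda_i\ \le\ \sigma^2\,\Phi(r).
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

In particular, the intrinsic dimension that enters the bounds of \cite{HIS,LZMW} can be large only if the output is nearly deterministic.

\begin{corollary}\label{cor:intdim}
For every $0<\varepsilon\le1$, either $\operatorname{Var}(f(X))\le2\varepsilon\sigma^2$ or $\delta_H\le2r(\varepsilon)$.
\end{corollary}
\begin{proof}
If the first inequality fails, then $\trace(H)>2\varepsilon\sigma^2$ by the Poincar\'e inequality. By \eqref{eq:main}, the first $r(\varepsilon)$ eigenvalues then carry at least half of the trace.
\end{proof}

For small $\sigma$, the bound \eqref{eq:main} decays like $1/r$ until $\log r$ is of order $\sigma^{-2}$. Beyond that point it is slower than any power of $r$. Our second main result shows that this loss is real, and that no other choice of subspace avoids it.

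\begin{proposition}[Optimality of the rate]\label{prop:sharp}
Fix $\sigma>0$, and let $\Err_r^*$ be the supremum of $\min_{U_r}\Err(U_r)$ over all normalized equilibrium models with parameter $\sigma$. Then
\[
 \Err_r^*=\exp\big(-(\log r)^{1/2+o(1)}\big)\qquad\text{as }r\to\infty .
\]
The supremum is unchanged if it is restricted to resistor networks.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Equivalently, the number of active variables needed to reach the error $\varepsilon$ is $\exp((\log(1/\varepsilon))^{2+o(1)})$ in the worst case.

We now turn to the cost of finding the subspace. For $k\ge1$, let
\[
 \tau_k=\begin{cases}81\,(k\sigma^2)^k&\text{if }4k\sigma^2\le1,\\[2pt] 324\cdot2^{-\sqrt k/\sigma}&\text{otherwise.}\end{cases}
\]

\begin{proposition}[Number of high-fidelity evaluations]\label{prop:mf}
Let $\widehat U_r$ be given by Definition~\ref{def:mf}, and let $\theta=\theta(\kappa\mu)\le1$. Let $0<\varepsilon\le1$ and $r\ge(\kappa+8)\,r(\varepsilon)$. If $\theta\le\varepsilon$, let $m_1\ge0$ be arbitrary. Otherwise, assume that
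\begin{equation}\label{eq:m1}
 m_1\ge15\cdot9^k\log(\theta/\varepsilon)\qquad\text{for some $k$ with }\tau_k\le\varepsilon .
\end{equation}
Then $\E[\Err(\widehat U_r)]\le\E[\Res(\widehat U_r)]\le11\,\varepsilon\sigma^2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:mf}.
\end{proof}

The gain established in \cite{LZMW} requires the low-fidelity gradient to be close to $\nabla f$ almost surely. Here the comparison is one-sided, concerns only mean energies, and allows a factor $\kappa$. If $\nu\le\kappa\mu$, the error tends to zero with $r$ without any high-fidelity evaluation. The estimator is also useful when there is no low-fidelity model ($\kappa=0$, $\theta=1$). For fixed $k$, $\varepsilon=\tau_k$ and $\sigma\to0$, it finds $r\asymp\sigma^{-2k}$ directions from $O_k(\log r)$ evaluations.

We end this section with the consequence for the complete approximation problem.

\begin{corollary}\label{cor:surrogate}
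For $0<\varepsilon\le1/2$, a randomized algorithm using $\exp(O_\sigma(\log^4(1/\varepsilon)))$ linear solves returns a polynomial $\widehat f$ with $\E[(f(X)-\widehat f(X))^2]\le\varepsilon$. The implied constant depends only on $\sigma$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:mf}.
\end{proof}

\section{Examples}\label{sec:examples}

We first treat a model for which the error can be computed, and then discuss the scope of the results.

\subsection{Analytical problem}

Consider $d=2r$ independent springs in series, whose compliance before normalization is $f(x)=\sum_je^{-\sigma x_j}$. We have $\E[f^2]=de^{\sigma^2}(d-1+e^{\sigma^2})$. With $P=U_rU_r^T$, a Gaussian integration gives
\[
 \Err(U_r)=e^{\sigma^2}\sum_{i,j}\big(e^{\sigma^2\delta_{ij}}-e^{\sigma^2P_{ij}}\big)=e^{\sigma^2}\sum_{n\ge1}\frac{\sigma^{2n}}{n!}\Big(d-\sum_{i,j}(P_{ij})^n\Big).
\]
The term $n=1$ is nonnegative. For $n\ge2$, we have $\sum_{i,j}(P_{ij})^n\le\sum_{i,j}(P_{ij})^2=r$. Every $U_r$ therefore satisfies
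\begin{equation}\label{eq:series}
 \frac{\Err(U_r)}{\E[f^2]}\ge\frac{e^{\sigma^2}-1-\sigma^2}{2\,(2r-1+e^{\sigma^2})},\qquad
 \frac{\Err(U_r)}{\operatorname{Var}(f)}\ge\frac{e^{\sigma^2}-1-\sigma^2}{2\,(e^{\sigma^2}-1)} .
\end{equation}
The first inequality shows that a term proportional to $1/r$ is needed in \eqref{eq:main}. For large $\sigma$, it shows that the error need not start to decrease before $\log r$ is of order $\sigma^2$, in agreement with $\Phi$. For small $\sigma$, it shows that an error $O(\sigma^{2k+2})$ can require a dimension of order $\sigma^{2-2k}$. A subspace spanned by sampled gradients then needs that many evaluations, compared with $O_k(\log(1/\sigma))$ in Proposition~\ref{prop:mf}. The second inequality shows that no universal decay holds relative to the variance, which is why we measure errors on the energy scale.

\subsection{Linear elasticity}

The wrench of \cite[Sec.~5.2]{LZMW} is an equilibrium model with $\sigma=1$. The $K_j$ are the element stiffness matrices for a unit Young's modulus, and $\ell$ selects the displacement at the point of interest. The bound \eqref{eq:main} is unaffected if the mesh is refined, the correlation length is shortened, or the wrench is replaced by another body. Our constants are far too large to predict the five directions observed in that example. What they establish is that the dimension stays bounded under all these changes.

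It matters that the output solves an equilibrium problem. For $K(x)=\diag(e^{\sigma x_j})$, the logarithm of the smallest eigenvalue of $K(x)$ is $\sigma\min_jx_j$. Its gradient is almost everywhere one of the vectors $v_j$, but its AS matrix is $\sigma^2I_d/d$. A bound on the sum of the element sensitivities, such as \eqref{eq:w}, is thus not enough to force spectral decay.

\section{Conclusions}\label{sec:conclusions}

For linear equilibrium models with lognormal coefficients, the existence of an active subspace follows from a bound on the pointwise variance. Its dimension is quasi-polynomial in the accuracy, with an optimal exponent. The subspace can be computed from a rough upper bound on the mean strain energy, and high-fidelity evaluations are needed only to the extent that the low-fidelity model misses a load path.

The networks that attain the worst-case rate are not meshes of a fixed physical domain. We do not know whether an algebraic rate holds, uniformly over covariances, for a centered log-coefficient on a fixed domain in two or three dimensions.

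\appendix
\section{Proofs of main results}\label{sec:proofs}

We prove the upper bounds in Appendices~\ref{app:upper} and \ref{app:mf}, and the lower bound in Appendix~\ref{app:lower}. We write $\|\cdot\|_F$ for the Euclidean norm of the entries of a tensor.

\subsection{Proof of Proposition \ref{prop:main}}\label{app:upper}

The first step bounds all derivatives of the strain. It writes equilibrium in terms of a reflection, as is done in the theory of composites \cite{EM}.

\begin{property}\label{pr:deriv}
For all $x$ and $n\ge0$, both $\|\nabla^n\psi(x)\|_F$ and $\|\nabla^nf(x)\|_F$ are at most $9\,n!\,\sigma^nN(x)$.
\end{property}

\begin{proof}
Let $D(x)$ be the matrix obtained by stacking the blocks $e^{v_j^Tx/2}D_j$, so that $K=D^TD$ and $s=DK^{-1}b$. Fix $x$, and let $\Pi=DK^{-1}D^T$ be the orthogonal projector onto the range of $D(x)$. For $h\in\R^d$, let $\Lambda=\sum_ih_i\Lambda_i$ be the diagonal matrix equal to $v_j^Th$ on block $j$. Then
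\begin{equation}\label{eq:column}
 \sum_i\|\Lambda_iy\|^2\le\sigma^2\|y\|^2\qquad\text{for all }y .
\end{equation}
Since $D(x+h)=e^{\Lambda/2}D(x)$, the vector $e^{-\Lambda/2}s(x+h)$ lies in the range of $\Pi$. The equation $D(x+h)^Ts(x+h)=b$ gives $\Pi e^{\Lambda/2}s(x+h)=s(x)$. With the orthogonal matrix $O=2\Pi-I$, we obtain
\[
 s(x)=\big(\Pi e^{\Lambda/2}+(I-\Pi)e^{-\Lambda/2}\big)s(x+h)=\Big(I+\sum_{m\ge1}\frac{O^m\Lambda^m}{2^mm!}\Big)s(x+h).
\]
For small $h$, we invert this relation by a Neumann series. The part of $s(x+h)$ of degree $n$ in $h$ is then a linear combination of terms $O_1\Lambda O_2\Lambda\cdots O_n\Lambda\,s(x)$ with $O_i\in\{I,O\}$. The absolute values of the coefficients sum to at most the coefficient of $z^n$ in $(2-e^{z/2})^{-1}$. By $n$ applications of \eqref{eq:column}, the tensor $(O_1\Lambda_{i_1}\cdots O_n\Lambda_{i_n}s(x))_{i_1,\dots,i_n}$ has norm at most $\sigma^n\|s(x)\|$. The same holds for $t$.

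Multiplying the two expansions, the part of degree $n$ of $s\otimes t$ is represented by a tensor of norm at most $c_n\sigma^nN(x)$, where $\sum_nc_nz^n=(2-e^{z/2})^{-2}$. By Cauchy--Schwarz, this is also true for $s^Tt=f$. The $c_n$ are nonnegative, so $c_n\le(2-\sqrt e)^{-2}<9$. The $n$-th derivative is $n!$ times the symmetrization of this tensor, and symmetrization does not increase the norm. Finally, $\psi$ is the image of $s\otimes t$ under a fixed linear isometry.
\end{proof}

\begin{property}\label{pr:hermite}
For all $k\ge1$, we have $\bar a_k\le\tau_k$, $\sum_{i\ge k}\E[(f^{(i)})^2]\le\tau_k$ and $A_k\le25^k$. If $48k\sigma^2\le1$, then $A_k\le162$.
\end{property}

\begin{proof}
The Hermite identity $\E[\|\nabla^n\psi\|_F^2]=n!\sum_i\binom in a_i$ and Property~\ref{pr:deriv} give
\begin{equation}\label{eq:binom}
 \sum_i\binom in a_i\le81\,n!\,\sigma^{2n}.
\end{equation}
For $1\le n\le k$, the inequalities $n!\le n^n$ and $\binom kn\ge(k/n)^n$ yield $\bar a_k\le81(n^2\sigma^2/k)^n$. If $4k\sigma^2\le1$, we take $n=k$. Otherwise we take $n=\lfloor\sqrt k/(2\sigma)\rfloor\le k$ and find $\bar a_k\le81\cdot4^{-n}\le\tau_k$, which is also true when $n=0$. The argument for $f$ is identical.

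The bound $A_k\le25^k$ follows from $\sum_ia_i=1$. Writing $25^i=\sum_n\binom in24^n$ and using \eqref{eq:binom} gives $A_k\le81\sum_{n<k}(24k\sigma^2)^n$, which proves the last claim.
\end{proof}

It remains to choose $k$ in Proposition~\ref{prop:key}. We allow random weights for later use.

\begin{property}\label{pr:opt}
Let $\omega\ge0$ be random with $\E[|\omega|]\le r/y$ for some $y\ge1$, and let $U_r$ contain $r$ leading eigenvectors of $S(\omega)$. Then $\E[\Res(U_r)]\le\sigma^2(\Phi(y)+2\E[\theta(\omega)])$.
\end{property}

\begin{proof}
Let $L=\log y$. We take expectations in \eqref{eq:key} and distinguish three cases.

(i) Suppose that $\sigma^2\le1/96$ and $L\sigma^2\le1/3$. Take $k=\lfloor1/(48\sigma^2)\rfloor\ge1/(96\sigma^2)\ge\sqrt L/(96\sigma)$. Then $32e^{8\sigma^2}A_k\le32\cdot162\,e^{1/12}\le C_0$ and $8\tau_k\le648\,e^{-k}$, as required.

(ii) Suppose that $L>32\max\{1;\sigma^2\}$ and $L\sigma^2>1/3$. Take $k=\lfloor L/16\rfloor\ge L/32$. Then $e^{8\sigma^2}25^k\le e^{L/2}$. Since $\tau_k\le324\cdot2^{-\min\{2k;\sqrt k/\sigma\}}$, we obtain
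\[
 32\,e^{8\sigma^2}A_k/y+8\tau_k\le32\,e^{-L/2}+2592\cdot2^{-\min\{L/16;\ \sqrt{L/32}/\sigma\}} .
\]
This is at most $\Phi(y)$, because $L\ge\sqrt L/(\sqrt3\,\sigma)$.

(iii) In all other cases, either $L\le32\sigma^2$, or both $L\le32$ and $\sigma^2>1/96$. Hence $\sqrt L\le96\sigma$ and $\Phi(y)\ge1$. The claim follows from $\Res(U_r)\le\trace(H)\le\sigma^2$.
\end{proof}

The choice $\omega=\nu$ has $|\omega|=1$ and $\theta(\omega)=0$. Property~\ref{pr:opt} with $y=r$, together with \eqref{eq:poincare}, proves Proposition~\ref{prop:main}.

\subsection{Proofs of Proposition \ref{prop:mf} and Corollary \ref{cor:surrogate}}\label{app:mf}

We use the following one-sided concentration inequality.

\begin{theorem}[Lower tail for nonnegative variables \cite{Maurer}]\label{th:maurer}
Let $\bar Y$ be the average of $m$ independent copies of a random variable $Y\ge0$. For any $a>0$, we have $\Prob\{\bar Y\le\E[Y]-a\}\le\exp(-ma^2/(2\E[Y^2]))$.
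\end{theorem}

Since $\E[|\widehat\omega|]\le\kappa+8$, Property~\ref{pr:opt} gives $\E[\Res(\widehat U_r)]\le\sigma^2(\varepsilon+2\E[\theta(\widehat\omega)])$. It is thus enough to show that $\E[\theta(\widehat\omega)]\le5\varepsilon$. This is clear if $\theta\le\varepsilon$, because $\theta(\widehat\omega)\le\theta$.

Otherwise, let $k$ be as in \eqref{eq:m1}, and write $\psi_j=\phi_j+\chi_j$ as in the proof of Proposition~\ref{prop:key}. The elements with $\E[\|\chi_j\|^2]>\nu_j/4$ have total $\nu$-mass at most $4\bar a_k\le4\varepsilon$. For any other element with $\nu_j>0$, let $Y=\min\{\|\psi_j\|^2;\|\phi_j\|^2\}\le w_j$. We have $\|\psi_j\|\le\sqrt Y+\|\chi_j\|$, so the triangle inequality in $L^2$ gives $\E[Y]\ge\nu_j/4$. By \eqref{eq:nelson} with $q=4$, we have $\E[Y^2]\le9^{k-1}\nu_j^2$. Theorem~\ref{th:maurer} with $a=\nu_j/8$ yields
\[
 \Prob\Big\{\frac8{m_1}\sum_iw_j(X_i)<\nu_j\Big\}\le\exp\Big(-\frac{m_1}{128\cdot9^{k-1}}\Big)\overset{\eqref{eq:m1}}{\le}\frac\varepsilon\theta .
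\]
Only elements with $\nu_j>\kappa\mu_j$ can contribute to $\theta(\widehat\omega)$, and their total mass is $\theta$. Hence $\E[\theta(\widehat\omega)]\le4\varepsilon+\varepsilon$, which proves Proposition~\ref{prop:mf}.

To prove Corollary~\ref{cor:surrogate}, we apply Proposition~\ref{prop:mf} with $\kappa=0$. The quantities $k$, $\log r$ and $\log m_1$ can all be taken to be $O_\sigma(\log^2(1/\varepsilon))$. There are at most $(r+1)^k$ orthonormal Hermite polynomials $h_\alpha(\widehat U_r^Tx)$ of degree less than $k$. The projector onto their span is the product of two commuting orthogonal projectors, namely conditional expectation and degree truncation. By Property~\ref{pr:hermite}, the squared projection error of $f$ is at most $\Err(\widehat U_r)+\tau_k$.

We estimate each coefficient $\E[fh_\alpha]$ by an average over $m$ new samples. By \eqref{eq:moments} and \eqref{eq:nelson}, we have $\E[f^2h_\alpha^2]\le e^{4\sigma^2}3^k$. The mean square error is therefore at most
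\[
 (11\sigma^2+1)\,\varepsilon+e^{4\sigma^2}(3r+3)^k/m .
\]
We take $m=\lceil e^{4\sigma^2}(3r+3)^k/\varepsilon\rceil$ and replace $\varepsilon$ by $\varepsilon/(11\sigma^2+2)$. This proves the corollary.

\subsection{Proof of Proposition \ref{prop:sharp}}\label{app:lower}

The upper bound is Proposition~\ref{prop:main}. For the lower bound, we construct a model in which $n$ inputs select an address among exponentially many, and the output reads a further input stored at that address. The selection uses frequencies of size $n^{1/2+o(1)}$, and a system of springs reproduces it with amplitude $\exp(-n^{1/2+o(1)})$. Models in this subsection are not assumed to be normalized.

The construction draws on several known ideas. These are the synthesis of prescribed responses from springs \cite{CS}, phase estimation from quantum algorithms \cite{BHMT,Jordan}, and the use of shared randomness to make a rounding stable \cite{KORW,ILPS}, in particular through exponential shifts \cite{MPX}.

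A \emph{phase matrix} of bandwidth $\Omega$ is a diagonal matrix $W(x)$ with entries $e^{\ii\xi^Tx}$, where the frequencies satisfy $\|\xi\|\le\Omega$. Let $\mathcal Q(q,\Omega)$ be the set of functions
\[
 F(x)=\alpha^*M_qW_q(x)\cdots M_1W_1(x)\,\beta ,
\]
where $\alpha$ and $\beta$ are complex unit vectors, the $M_i$ are rectangular matrices with $\|M_i\|\le1$, and the $W_i$ are phase matrices of bandwidth $\Omega$.

\begin{property}\label{pr:realize}
Let $F\in\mathcal Q(q,\Omega)$, and put $\eta=\frac1{10}4^{-q}e^{-\pi\Omega/(2\sigma)}$ and $\varrho=\frac12(\eta/8)^q$. There is an equilibrium model $f$ with parameter $\sigma$ such that $N\le1$ and $\E[(f/\varrho-\re F)^2]^{1/2}\le1/5$.
\end{property}

\begin{proof}
Consider first a finite sum $G(x)=\frac12\sum_m\sech(\zeta_m)\,g_mg_m^T$, where $\zeta_m=v_m^Tx-\mu_m$, $\|v_m\|\le\sigma$ and $\mu_m\in\R$. We introduce one extra unknown $y_m$ for each term. The quadratic form
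\[
 \|u\|^2+\sum_m\big(e^{\zeta_m}(g_m^Tu-y_m)^2+e^{-\zeta_m}y_m^2\big)
\]
defines a stiffness matrix as in Definition~\ref{def:model}, and its minimum over $y$ is $u^T(I+G(x))u$. For unit vectors $b$ and $\ell$, the function $\ell^T(I+G(x))^{-1}b$ is therefore an equilibrium model with $N\le1$.

Call a matrix function \emph{realizable} if it is a pointwise limit of such sums $G$. Sums of realizable functions are realizable, and so are positive semi-definite constants. The Fourier transform of $\sech$ gives
\[
 \frac1\pi\int_\R\sech(y-\mu)\big(1+a\cos(\gamma\mu+\varphi)\big)\,d\mu=1+a\sech(\pi\gamma/2)\cos(\gamma y+\varphi).
\]
The integrand is nonnegative for $|a|\le1$. We take $y=\sigma\xi^Tx/\|\xi\|$ and $\gamma=\|\xi\|/\sigma$, and approximate the integral by Riemann sums. Since $\eta\le\sech(\pi\Omega/(2\sigma))$, the function $(1\pm\eta\cos(\xi^Tx+\varphi))P$ is realizable whenever $P\succeq0$ and $\|\xi\|\le\Omega$.

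Now let $A(x)=\sum_mc_m(x)E_m$, where each $c_m$ is such a cosine, $-P_m\preceq E_m\preceq P_m$ and $\sum_mP_m\preceq I$. Then $\|A(x)\|\le1$, and
\[
 I+\eta A=\Big(I-\sum_mP_m\Big)+\sum_m\Big((1+\eta c_m)\frac{P_m+E_m}2+(1-\eta c_m)\frac{P_m-E_m}2\Big)
\]
is realizable.

Let $\Gamma(x)$ be the block matrix, with blocks indexed by $0,\dots,q$, whose only nonzero blocks are $\Gamma_{i,i-1}=M_iW_i(x)$. Put $A=(\Gamma+\Gamma^*)/4$. We can write $\Gamma=\sum_me^{\ii\xi_m^Tx}g_m\mathbf e_m^*$, where the $\mathbf e_m$ are distinct coordinate vectors and $\sum_mg_mg_m^*\preceq I$. The coefficients of $\cos(\xi_m^Tx)$ and $\sin(\xi_m^Tx)$ in $A$ both lie between $\pm(g_mg_m^*+\mathbf e_m\mathbf e_m^*)/4$. Hence $A$ has the form above, once the complex space is viewed as a real space with inner product $\re(\cdot^*\cdot)$.

Finally, let $b$ equal $\beta$ in block $0$, and let $\ell$ equal $(-1)^q\alpha$ in block $q$. In the Neumann series of $\re(\ell^*(2I+\eta A)^{-1}b)$, the terms of order less than $q$ vanish, and the term of order $q$ is $\varrho\re F$. The remaining terms add up to at most $\frac12\eta(\eta/2)^q\le\varrho/10$ in absolute value. The function $\re(\ell^*(2I+\eta A)^{-1}b)$ is a pointwise limit of models with $|f|\le N\le1$, so dominated convergence concludes the proof.
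\end{proof}

A \emph{measurement} of bandwidth $\Omega$ is a random experiment with finitely many outcomes $o$, whose probabilities are $\pi_o(x)=|(MW(x)\beta)_o|^2$. Here $M$ is unitary, $\beta$ is a unit vector and $W$ is a phase matrix of bandwidth $\Omega$. By taking tensor products, several independent measurements form a single measurement, whose frequencies are sums of the individual frequencies. Moreover,
\begin{equation}\label{eq:branch}
 F_o\in\mathcal Q(q,\Omega)\ \text{ for all }o\quad\Longrightarrow\quad\sum_o\pi_oF_o=\beta^*W^*M^*\diag(F_o)MW\beta\in\mathcal Q(q+2,\Omega),
\end{equation}
because $\diag(F_o)$ is a product of direct sums of contractions and of phase matrices.

\begin{property}\label{pr:phase}
Let $c\in\{-1,0,1\}^n$, $0<\delta<1$ and $T=\lceil10\log n\rceil$. There is a measurement which, for every $z\in\R^n$ with $\|z\|_1\le n$, determines $c^Tz$ to within $\delta$ with probability at least $1-n^{-3}$. Its frequencies are of the form $\gamma c$ with $|\gamma|\le2\pi(2T+1)/\delta$.
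\end{property}

\begin{proof}
Let $\varphi=\pi c^Tz/(2n)\in[-\pi/2,\pi/2]$ and $m=\lceil4n/\delta\rceil$. Apply the unitary discrete Fourier transform to $m^{-1/2}(e^{\ii l\varphi})_{0\le l<m}$. The outcomes are the points of a grid of spacing $2\pi/m$ on the circle, and their probabilities are given by the Fej\'er kernel centered at $\varphi$. With probability at least $8/\pi^2>0.8$, the outcome is within $2\pi/m$ of $\varphi$ \cite[Thm.~11]{BHMT}. This determines $c^Tz$ to within $4n/m\le\delta$, using frequencies $\gamma c$ with $|\gamma|\le2\pi/\delta$. By Hoeffding's inequality, the median of $2T+1$ independent repetitions fails with probability at most $e^{-0.36T}\le n^{-3}$.
\end{proof}

The next property is the core of the construction. It selects an address that is almost a deterministic function of $z$ and carries a number of bits of order $n$, with bandwidth only $n^{1/2+o(1)}$.

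\begin{property}\label{pr:address}
Let $R$ be a sufficiently large integer, $n=2^{R^2}$ and $Z\sim\mathcal N(0,I_n)$. There exist a set $\mathcal G\subset\R^n$, a map $c^\star:\mathcal G\to\{\pm1\}^n$, and a procedure making $R$ adaptively chosen measurements of bandwidth $\Omega=n^{1/2+o(1)}$, such that:
\begin{enumerate}
\item[(a)] $\Prob\{Z\in\mathcal G\}\ge0.98$;
\item[(b)] for each $z\in\mathcal G$, the procedure returns $c^\star(z)$ with probability at least $0.99$;
\item[(c)] $\Prob\{Z\in\mathcal G,\ c^\star(Z)=c\}\le e^{-n/32}$ for each $c$.
\end{enumerate}
\end{property}

\begin{proof}
Let $B=2^R$ and $T=\lceil10\log n\rceil$. We arrange the coordinates as the leaves of a complete $B$-ary tree of height $R$, which has at most $2n$ nodes. A node $\I$ is identified with its set of leaves, and a \emph{word} at $\I$ is an element of $\{\pm1\}^\I$. The score of a word at a leaf $i$ is $V_{\{i\}}(c)=cz_i$. At a node of height $h\ge1$, the score is
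\[
 V_\I(c)=\sum_{\J\text{ child of }\I}V_\J(c|_\J)+\frac{\gamma_{\I,c}}{4T^h},
\]
where the $e^{-\gamma_{\I,c}}$ are independent standard exponential variables. Thus $V_\I(c)$ is $\sum_{i\in\I}c_iz_i$ plus an offset that does not depend on $z$. At height $h\ge0$, the \emph{gap} of a word is $\Delta_\I(c)=4T^h(\max V_\I-V_\I(c))$.

\emph{Step 1: words of small gap.} Fix $z$, and consider the following events.
\begin{enumerate}
\item[(E1)] At every node, at most $3T$ words have gap at most $2$.
\item[(E2)] If a word has gap at most $1$, then so do its restrictions to the children of its node.
\item[(E3)] At the root, only one word has gap at most $1/100$.
\end{enumerate}
Let $\I$ have height $h\ge1$, and condition on the variables attached to lower nodes. The variables $\zeta_c=\exp(-4T^hV_\I(c))$ are then independent exponentials, and $\Delta_\I(c)=\log(\zeta_c/\min\zeta)$. Their rates are proportional to the product probability measure $g_c\propto\prod_\J\exp(-T\Delta_\J(c|_\J))$. For $a\ge0$ and any integer $m\ge1$, we claim that
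\begin{equation}\label{eq:race}
 \Prob\{\Delta_\I(c)\le a\}\le e^ag_c,\qquad
 \Prob\big\{\#\{c:\Delta_\I(c)\le a\}>m\big\}\le(1-e^{-a})^m .
\end{equation}
Indeed, the first probability equals $e^ag_c/(e^ag_c+1-g_c)$. For the second, view the $\zeta_c$ as the first arrival times of independent Poisson processes. The count is at most one plus the number of arrivals of the merged process in $(\min\zeta,\,e^a\min\zeta]$. That number is geometric, and it is at least $m$ with probability $(1-e^{-a})^m$.

By \eqref{eq:race}, (E1) fails with probability at most $2n(1-e^{-2})^{3T}=o(1)$, and (E3) fails with probability at most $1/100$. Also, the expected number of words with gap at most $l+1$ at any node is at most $e^{l+1}$, for $l\ge1$. The marginal of $g$ on a child $\J$ is at most $\exp(-T\Delta_\J)$, since its normalizing constant is at least $1$. Hence (E2) fails for a given pair $(\I,\J)$ with probability at most
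\[
 e\,\E\Big[\sum_{c':\,\Delta_\J(c')>1}e^{-T\Delta_\J(c')}\Big]\le e\sum_{l\ge1}e^{l+1-Tl}=O(n^{-10}).
\]
Finally, $\Prob\{n/2\le\|Z\|_1\le n\}\to1$. By Fubini's theorem, we can fix the $\gamma_{\I,c}$ so that (a) holds for the set $\mathcal G$ of those $z$ which satisfy (E1)--(E3) and $n/2\le\|z\|_1\le n$.

For $z\in\mathcal G$, let $c^\star(z)$ be the word of maximal score at the root. By (E2), all its restrictions to leaves have gap at most $1$, that is, $c^\star_iz_i\ge|z_i|-1/4$. Thus $c^\star(z)^Tz\ge n/4$. Since $\Prob\{c^TZ\ge n/4\}\le e^{-n/32}$ for fixed $c$, we obtain (c).

\emph{Step 2: the procedure.} We keep a list of at most $3T$ words at each node, starting from $\{\pm1\}$ at the leaves. Let $\delta=1/(800BT^R)$. In round $h=1,\dots,R$, we use Property~\ref{pr:phase} to estimate, independently and with accuracy $\delta$, the scores of all listed words at height $h-1$. At each node of height $h$, this gives an estimated score for every concatenation of listed words of its children. We list the $3T$ best of these, or all of them if there are fewer, breaking ties by a fixed rule. At the root, we return the best one.

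Let $z\in\mathcal G$. With probability at least $1-6Tn^{-2}\ge0.99$, all estimates are accurate. The estimates of $4T^hV_\I$ are then accurate to within $1/200$. We show by induction that each list contains all words of gap at most $1$. By (E2), such a word is a concatenation of listed words. Any word with an equal or higher estimated score has gap at most $2$, so the word is listed by (E1). At the root, the returned word therefore has gap at most $1/100$, and it equals $c^\star(z)$ by (E3). This proves (b).

\emph{Step 3: the bandwidth.} Each round is a single measurement. Nodes of equal height are disjoint, so each coordinate is involved in at most $3T$ estimates. The entries of every frequency are thus bounded by $6\pi T(2T+1)/\delta$. Since $B=2^R$ and $T=O(R^2)$, we can take
\[
 \Omega=\sqrt n\cdot O(BT^{R+2})=\sqrt n\;e^{O(R\log R)}=n^{1/2+o(1)}.\qedhere
\]
\end{proof}

We can now prove the lower bound. Given a large $r$, let $R$ be the smallest integer such that $n=2^{R^2}\ge32\log(100r)$. Then $n=(\log r)^{1+o(1)}$. Let $\pi_c(z)$ be the probability that the procedure returns $c$. We introduce one more input $y_c$ for each $c\in\{\pm1\}^n$ and write $x=(z,y)$. By $R$ applications of \eqref{eq:branch},
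\[
 F(x)=-\ii\sum_c\pi_c(z)\,e^{\ii y_c}\in\mathcal Q(2R+1,\Omega),\qquad \re F(x)=\sum_c\pi_c(z)\sin y_c .
\]
Any function of $U_r^Tx$ is a function of $(z,Py)$, for some orthogonal projector $P$ of rank at most $r$. The test function $\Psi(x)=\mathbf 1_{\mathcal G}(z)\,\mathbf e_{c^\star(z)}^T(I-P)y$ is orthogonal to all square integrable functions of $(z,Py)$, and $\E[\Psi^2]\le1$. By (c), we have $\E[\mathbf 1_{\mathcal G}\|P\mathbf e_{c^\star}\|^2]\le re^{-n/32}\le1/100$. Using $\E[Y\sin Y_c]=e^{-1/2}\mathbf e_c$ for a standard Gaussian vector $Y$, together with $\|\pi(z)\|\le1$, (a) and (b), we find
\[
 \E[\Psi\re F]=e^{-1/2}\,\E\big[\mathbf 1_{\mathcal G}\,\pi^T(I-P)\mathbf e_{c^\star}\big]\ge e^{-1/2}(0.98\cdot0.99-0.1)>\frac12 .
\]
So $\re F$ is at $L^2$ distance at least $1/2$ from every function of $r$ linear combinations of the inputs. The model given by Property~\ref{pr:realize} therefore satisfies $\Err(U_r)\ge(0.3\varrho)^2$ for every $U_r$. Since $N\le1$, normalization can only increase this error. We conclude that
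\[
 \log(1/\Err_r^*)\le O(R^2+R\,\Omega/\sigma)=(\log r)^{1/2+o(1)}.
\]

The statement about resistor networks follows from the next property.

\begin{property}\label{pr:network}
For every equilibrium model, there are resistor networks with the same parameter $\sigma$ whose outputs and energy scales converge in $L^2$ to those of the model.
\end{property}

\begin{proof}
After splitting the elements, we have $K(x)=\sum_jk_j(x)g_jg_j^T$ with nonzero $g_j\in\R^m$, where $k_j(x)$ is a positive multiple of $e^{v_j^Tx}$. Write $b=\sum_j\beta_jg_j$ and $\ell=\sum_j\alpha_jg_j$. By Cauchy--Schwarz, $b^TK^{-1}b\le\sum_j\beta_j^2/k_j$, and similarly for $\ell$. These bounds have finite moments of all orders and also hold for the approximations below, so pointwise convergence in $x$ is enough. Perturbing the $g_j$ with $\alpha$ and $\beta$ fixed, and then rescaling, we may assume that $g_j\in\mathbb Z^m$.

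On the box $\{1,\dots,M\}^m$, join $y$ to $y+g_j$ by an edge of conductance $k_j(x)/M^m$ whenever both points lie in the box. For a potential $V$, let $\partial_jV$ be $M^{-m}$ times the sum of its increments along the edges of type $j$. We use the load functional $\sum_j\beta_j\partial_jV$ and the output functional $\sum_j\alpha_j\partial_jV$, and we ground one vertex in each connected component.

Fix $x$ and let $u=K(x)^{-1}b$. The linear potential $V_0(y)=u^Ty$, shifted by a constant on each component, has residual $V\mapsto\sum_j\rho_j\partial_jV$, where $\rho_j=\beta_j-k_jg_j^Tu$. We have $\sum_j\rho_jg_j=0$, so $\rho$ is a real linear combination of integer vectors with the same property. Such an integer vector $\rho'$ describes a closed lattice walk. The increments of $V$ along all translates of this walk that fit in the box sum to zero. This sum differs from $M^m\sum_j\rho'_j\partial_jV$ only by $O(M^{m-1})$ edge increments with bounded coefficients. By Cauchy--Schwarz, the residual is $O(M^{-1/2})$ in the dual energy norm.

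The exact potential is therefore within $O(M^{-1/2})$ of $V_0$ in the energy norm. Since $\partial_jV_0\to g_j^Tu$, the output of the network converges to $\ell^Tu$. The same argument applies to the two compliances that define $N$.
\end{proof}

This completes the proof of Proposition~\ref{prop:sharp}.

\end{document}
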